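# A Short Proof of the Linearization Bound for POMDP-based Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that plan under uncertainty often save time by linearizing their motion and sensing models. Hoerger, Kurniawati and Elfes bounded the resulting loss of value by a multiple of their Statistical-distance-based Non-linearity Measure (SNM). This paper derives their bound, with the same constant, from a three-line inequality and the symmetry of SNM. The proof needs no distance between beliefs and no continuity of the value function. It establishes the theorem as stated, in which beliefs are updated with the true model. Its first two lines also give the fixed-plan version that the original proof treats. Two examples show that these versions differ and that the constant cannot be lowered.

## I. Introduction

A robot with noisy actuators and sensors has to act without knowing its state. The Partially Observable Markov Decision Process (POMDP) describes this situation through *beliefs*, which are probability distributions over states. Planning over beliefs is expensive when the dynamics are non-linear, so many solvers work with a linearized model.

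Hoerger, Kurniawati and Elfes [1] measure the error of linearization by SNM, a sum of two total variation distances. Their main theorem says that a policy optimal for the linearized model loses at most a constant times SNM on the true system.

The difficulty is that two models turn the same observation into different beliefs, on which one policy may take different actions. The short arguments known as simulation lemmas, including the proof in [1], avoid this by fixing the action to be taken after each sequence of observations. They therefore analyze a different robot from the one in the statement. Arguments that do treat belief feedback estimate how far apart the two updated beliefs are, and how much this changes the value. Are these estimates needed?

This paper shows that they are not. Whatever belief the robot reaches, the remainder of its previous plan is still available, so the optimal value there is at least the value of that remainder. This observation replaces both estimates and gives half of the theorem. Exchanging the two models gives the other half.

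## II. Background and Related Work

### A. Background

Let $P=\langle S,A,O,T,Z,R,b_0,\gamma\rangle$ be a POMDP. The state, action and observation spaces are standard Borel, for instance Borel subsets of Euclidean spaces. The transition model $T(ds'\mid s,a)$ and the observation model $Z(do\mid s',a)$ are probability kernels. The reward $R$ is bounded and measurable, and $0<\gamma<1$. Put

$$R_m=\sup_{s,a}|R(s,a)|,\qquad R(b,a)=\int R(s,a)\,b(ds).$$

Write $E_{b,a}$ for the expectation over one step, in which $s\sim b$, $s'\sim T(\cdot\mid s,a)$ and $o\sim Z(\cdot\mid s',a)$. The updated belief $b'=\tau(b,a,o)$ is the conditional distribution of $s'$ given $o$. As usual, a measurable version of $\tau$, defined for every $o$, is fixed. Thus, for bounded measurable $g$,

$$E_{b,a}\,g(s',o)=E_{b,a}\int g(x,o)\,b'(dx).\tag{1}$$

A *policy* $\pi$ is a measurable map from beliefs to actions. Its expected total discounted reward satisfies

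$$V_\pi(b)=R(b,a)+\gamma E_{b,a}V_\pi(b'),\qquad a=\pi(b).\tag{2}$$

A *conditional plan* chooses each action as a measurable function of the preceding observations. It is written $\sigma=\langle a,\nu\rangle$, where $a$ is its first action and $\nu(o)$ is the plan that remains after observing $o$. Let $\alpha_\sigma(s)$ be its expected total discounted reward from state $s$, and let $V_\sigma(b)=\int\alpha_\sigma\,db$. Separating the first step gives

$$V_\sigma(b)=R(b,a)+\gamma E_{b,a}\,\alpha_{\nu(o)}(s').\tag{3}$$

All these values are discounted series of iterated integrals of $R$. They are therefore measurable, jointly in $(s',o)$ in the case of $\alpha_{\nu(o)}(s')$, and bounded in absolute value by $R_m/(1-\gamma)$.

Running $\pi$ from $b$ with the update $\tau$ *generates* a plan, whose first action is $\pi(b)$ and whose value at $b$ is $V_\pi(b)$. A policy $\pi^*$ is *optimal* if no plan does better:

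$$V_\sigma(b)\le V^*(b):=V_{\pi^*}(b)\qquad\text{for all }\sigma\text{ and }b.\tag{4}$$

As in [1], optimal policies are taken as given.

### B. Related Work on Value-Loss Bounds

The simulation lemma of Kearns and Singh [2] compares the values of one decision rule in two Markov Decision Processes (MDPs). Lobel and Parr [3] review its usual recursive proof and sharpen it, and Mastin and Jaillet [4] bound the loss from planning with estimated transitions. For POMDPs, Kara and Yüksel [5, Theorem 3.1] treat errors in the transition model. The proof in [1] allows errors in both transitions and observations, and bounds the difference of the two $\alpha$-functions of every plan. Both POMDP arguments execute the same conditional plan in the two models.

One could instead apply a simulation lemma to the MDP whose states are beliefs. However, the total variation distance between the two belief transitions can be $1$ for arbitrarily small SNM (Section V-A). Demirci, Kara and Yüksel [6] use weaker distances. Under regularity assumptions, they combine a Wasserstein bound between belief transitions, Lipschitz continuity of the value function, and a robustness theorem for MDPs. They also distinguish the two ways of executing a policy considered here, and cover perturbations that SNM does not capture. Caduri Kalif and Indelman [7, Lemmas 1 and 3] obtain the Lipschitz and Wasserstein estimates on general Polish spaces. Their Wasserstein bound is three times SNM, so this route loses a factor of three.

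The closest earlier results are Krishnamurthy's sensitivity bounds for mismatched models with finitely many states [8, Theorem 7], [9]. As I recall that argument, which I have not rechecked, it extends the value function homogeneously to unnormalized beliefs and compares its values at the two unnormalized updates. The proof below rests on the same convexity of the optimal value, but uses it only in the form (4).

The ingredients of the proof are classical. The description of the optimal value as a maximum over plans goes back to Smallwood and Sondik [10]. Using the remainder of an old plan as a candidate is standard in model predictive control [11]. The closing supremum argument is that of the simulation lemma, and exchanging two models to compare optimal values appears, for example, in [5]. The contribution here is to combine them so that no estimate on beliefs is required.

## III. The SNM Bound

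For probability measures $\mu$ and $\mu'$, the total variation distance is

$$D_{TV}(\mu,\mu')=\tfrac12\sup_{|f|\le1}\Big|\int f\,d\mu-\int f\,d\mu'\Big|,$$

where $f$ ranges over measurable functions.

**Definition 1** (SNM [1]). Let $\widehat P$ be obtained from $P$ by replacing $T$ and $Z$ with kernels $\widehat T$ and $\widehat Z$. The SNM between $P$ and $\widehat P$ is $\Psi=\Psi_T+\Psi_Z$, where

$$\Psi_T=\sup_{s,a}D_{TV}\big(T(\cdot\mid s,a),\widehat T(\cdot\mid s,a)\big),\qquad
\Psi_Z=\sup_{s,a}D_{TV}\big(Z(\cdot\mid s,a),\widehat Z(\cdot\mid s,a)\big).$$

A hat marks a quantity computed in $\widehat P$. The new kernels are arbitrary, so the two models play symmetric roles. The goal is the following result.

**Theorem 2** ([1, Theorem 2]). *Let $\pi^*$ and $\widehat\pi^*$ be optimal policies for $P$ and $\widehat P$, and evaluate both in $P$ by (2). Then, for every belief $b$,*

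$$V_{\pi^*}(b)-V_{\widehat\pi^*}(b)\le\frac{4\gamma R_m}{(1-\gamma)^2}\,\Psi .$$

The statement in [1] prints $R_{max}$, while its proof concludes with $R_m$. The absolute bound $R_m$ is the correct reading: subtracting a constant from all rewards leaves the left side unchanged, but can make $\max R$ negative.

To prove the theorem, put $\varepsilon=2\gamma R_m\Psi/(1-\gamma)^2$. It suffices to show, for every such pair of models and every $b$, that

$$\widehat V^*(b)\le V_{\widehat\pi^*}(b)+\varepsilon.\tag{5}$$

Indeed, applying (5) with the models exchanged, then optimality in $\widehat P$, and then (5) itself gives

$$V^*(b)\le\widehat V_{\pi^*}(b)+\varepsilon\le\widehat V^*(b)+\varepsilon\le V_{\widehat\pi^*}(b)+2\varepsilon.\tag{6}$$

The only estimate needed for (5) concerns a single step.

**Lemma 3.** *If $g(s',o)$ is measurable and $|g|\le M$, then $\widehat E_{b,a}\,g\le E_{b,a}\,g+2M\Psi$.*

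This is the definition of $D_{TV}$, applied once to the observation and once to the transition. The two lines are written out in the Appendix.

Now fix $b$. Let $\langle a,\nu\rangle$ be the plan that $\widehat\pi^*$ generates from $b$ in $\widehat P$, so that $a=\widehat\pi^*(b)$. With $b'=\tau(b,a,o)$ the *true* updated belief,

$$
\begin{aligned}
\widehat V^*(b)&=R(b,a)+\gamma\,\widehat E_{b,a}\,\widehat\alpha_{\nu(o)}(s')\\
&\le R(b,a)+\gamma\,E_{b,a}\,\widehat\alpha_{\nu(o)}(s')+(1-\gamma)\varepsilon\\
&\le R(b,a)+\gamma\,E_{b,a}\,\widehat V^*(b')+(1-\gamma)\varepsilon .
\end{aligned}\tag{7}
$$

The first line is (3) in $\widehat P$. The second is Lemma 3 with $M=R_m/(1-\gamma)$. The third follows from (1), because $\nu(o)$ is a plan and so $\int\widehat\alpha_{\nu(o)}\,db'\le\widehat V^*(b')$ by (4) in $\widehat P$.

Subtract (2), with $\pi=\widehat\pi^*$, from (7). The finite number $d=\sup_b\big(\widehat V^*(b)-V_{\widehat\pi^*}(b)\big)$ then satisfies $d\le\gamma d+(1-\gamma)\varepsilon$. Hence $d\le\varepsilon$, which is (5). $\square$

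## IV. Executing a Fixed Plan

In Theorem 2 the robot updates its belief with the true model and then consults $\widehat\pi^*$. It could instead follow the plan $\widehat\sigma^*$ that $\widehat\pi^*$ generates from $b$ in $\widehat P$, which amounts to updating beliefs with the linearized model. This is the robot analyzed by the proof in [1], and it obeys the same bound:

$$V^*(b)-V_{\widehat\sigma^*}(b)\le2\varepsilon.\tag{8}$$

Here the third line of (7) is not needed, and what remains is the usual simulation-lemma argument. The first two lines hold for any plan $\sigma=\langle a,\nu\rangle$, with $\widehat V_\sigma(b)$ on the left. Apply them at point masses and subtract (3). Then $d=\sup_{\sigma,s}\big(\widehat\alpha_\sigma(s)-\alpha_\sigma(s)\big)$ again satisfies $d\le\gamma d+(1-\gamma)\varepsilon$, so $d\le\varepsilon$. Together with the first two inequalities of (6), this gives

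$$V^*(b)\le\widehat V^*(b)+\varepsilon=\widehat V_{\widehat\sigma^*}(b)+\varepsilon\le V_{\widehat\sigma^*}(b)+2\varepsilon.\qquad\square$$

## V. Examples

The proofs above do not depend on this section. Both examples have a single possible observation, so $\Psi_Z=0$.

### A. The two executions differ

One might hope to deduce Theorem 2 from (8), on the grounds that true beliefs can only help. In fact they can hurt.

Let the state be $(x,y)\in\{-1,1\}\times\{-1,0,1\}$, with reward $xy$. The action $a\in\{-1,1\}$ becomes the next $y$, so the robot is paid for predicting the next $x$. Fix $0<\theta<1$. At each step, $x$ keeps its sign with probability $(1+\theta)/2$ in $\widehat P$ and with probability $(1-\theta)/2$ in $P$. Then $\Psi=\theta$, and $\widehat\pi^*$ chooses the sign of the mean of $x$ under the current belief, with ties broken arbitrarily.

Let $b$ be the point mass at $(1,0)$. At time $t$ the mean of $x$ is $\theta^t$ in $\widehat P$ and $(-\theta)^t$ in $P$. The fixed plan therefore always chooses $a_t=1$, whereas $\widehat\pi^*$ with true beliefs chooses $a_t=(-1)^t$. The true expected reward at time $t\ge1$ is $a_{t-1}(-\theta)^t$, so

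$$V_{\widehat\pi^*}(b)=-\frac{\gamma\theta}{1-\gamma\theta}<-\frac{\gamma\theta}{1+\gamma\theta}=V_{\widehat\sigma^*}(b).$$

Moreover, the two models move $b$ deterministically to different beliefs. Their belief transitions are thus at total variation distance $1$, however small $\theta$ is.

### B. The constant cannot be lowered

This example adapts the two-state construction of [3]. A good state has reward $1$, and an absorbing bad state has reward $-1$. Fix $0<\theta\le1/2$. In $\widehat P$, each of two actions leads from the good state to the bad state with probability $\theta$. In $P$, these probabilities are $0$ for the first action and $2\theta$ for the second. Thus $R_m=1$ and $\Psi=\theta$.

Every policy is optimal in $\widehat P$, including the one that always takes the second action. Its loss from the good state, under either execution, is

$$2\sum_{t\ge0}\gamma^t\big(1-(1-2\theta)^t\big)=\frac{4\gamma\theta}{(1-\gamma)(1-\gamma+2\gamma\theta)}.$$

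The ratio of this loss to the bound tends to $1$ as $\theta\to0$. Hence the constant $4$ is optimal for every $\gamma$.

## VI. Summary and Future Work

This paper proves the SNM bound of [1] from the one-sided inequality (7) and the symmetry of SNM. The proof covers belief feedback with the true update, on general spaces and with the optimal constant, without comparing the beliefs of the two models.

On-line planners solve the linearized model only approximately, represent beliefs by particles, and estimate SNM locally. It would be useful to know how much of the argument survives these approximations.

## Appendix

### Proof of Lemma 3

Put $h(s')=\int g(s',o)\,Z(do\mid s',a)$, so that $|h|\le M$. For every $s$, the definition of $D_{TV}$, applied first to $g(s',\cdot)$ and then to $h$, gives

$$
\begin{aligned}
\iint g(s',o)\,\widehat Z(do\mid s',a)\,\widehat T(ds'\mid s,a)
&\le\int h(s')\,\widehat T(ds'\mid s,a)+2M\Psi_Z\\
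&\le\int h(s')\,T(ds'\mid s,a)+2M\Psi_T+2M\Psi_Z .
\end{aligned}
$$

Integrating over $s\sim b$ proves the lemma. $\square$
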